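\documentclass[review]{elsarticle}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Uad}{U_{\mathrm{ad}}}

\journal{}
\begin{document}

\begin{frontmatter}

\title{A Short Proof of Existence and Optimality Conditions for the Control of
Stationary Convection-Cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
He, Hu and Mu studied the minimization of the variance of a steady temperature by
an incompressible velocity field with an $H^1$ penalty, on a bounded Lipschitz
domain in two or three dimensions. They obtained an optimal control, a first order
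optimality system and, for a large control weight, second order sufficient
conditions. We derive all three results from one equation, the one satisfied by the
difference of two temperatures. Testing it with that difference gives existence.
Testing it with the adjoint state gives an exact expansion of the cost, which
contains the conditions of both orders. The proof needs no $L^\infty$ bound, no
passage to the limit in the state equation and no estimate on derivatives of the
control-to-state map. It covers heat sources in $H^{-1}$ and, for a large control
weight, yields uniqueness and quadratic growth on the whole control space.
\end{abstract}

\begin{keyword}
convection-cooling, bilinear control, existence, optimality conditions, quadratic growth
\end{keyword}

\end{frontmatter}

\section{Introduction}

Stirring a heated fluid can even out its temperature, but stirring has a cost. A
model for balancing the two effects was proposed by He, Hu and Mu \cite{HHM}. Let
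$\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded connected open set with Lipschitz
boundary $\Gamma$. Given a diffusivity $\kappa>0$ and a heat source $f$, the
temperature $T=T(\bv)$ solves
\begin{equation}\label{state}
-\kappa\Delta T+\bv\cdot\nabla T=f\quad\text{in }\Omega,\qquad T|_\Gamma=0.
\end{equation}
The control is the velocity $\bv$, which ranges over the Hilbert space
\[
\Uad=\{\bv\in H^1_0(\Omega)^d\colon\nabla\cdot\bv=0\},\qquad
(\bv,\bw)_{\Uad}=(\nabla\bv,\nabla\bw).
\]
(The full $H^1$ inner product works equally well; see Remark~\ref{rem:norm}.) With
$\langle T\rangle$ the mean of $T$ over $\Omega$ and $\gamma>0$ a control weight,
the problem is to minimize
\begin{equation}\tag{$P$}
J(\bv)=\frac12\|T-\langle T\rangle\|_{L^2}^2+\frac\gamma2\|\bv\|_{\Uad}^2,
\qquad \bv\in\Uad.
\end{equation}
The main result of \cite{HHM}, proved for $f\in L^\infty(\Omega)$, has three parts.
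\begin{itemize}
\item[(a)] Problem $(P)$ has a solution \cite[Theorem 2.4]{HHM}.
\item[(b)] Every solution satisfies the optimality system \eqref{system} below
\cite[Theorem 3.2]{HHM}.
\item[(c)] If $\gamma$ is large enough, then at a solution of that system $J''$ is
coercive, and $J$ grows quadratically in a neighborhood
\cite[Theorem 3.3 and Corollary 3.5]{HHM}.
\end{itemize}

The proof of (a) in \cite{HHM} bounds the temperatures in $H^1\cap L^\infty$,
extracts weak and weak* limits, and identifies the limit as a solution of
\eqref{state}. The textbook form of this argument replaces the $L^\infty$ bound by a
Sobolev embedding, but keeps the extraction and the identification. The proofs of
(b) and (c) estimate the solutions of five auxiliary problems besides the adjoint
equation: two for the derivatives $T'$ and $T''$, and three for the increments of
$T$, $T'$ and $T''$. This gives a Lipschitz bound on $J''$, which is inserted into
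Taylor's formula. The most recent account that we know, by Wang and Zhou
\cite[Section 2]{WZ}, obtains differentiability from the implicit function theorem
and otherwise takes the same route to (c). For earlier work on the velocity as an
unknown coefficient of a stationary equation, see Ito and Kunisch \cite{IK}, and
Alekseev and Shepelov \cite{AS}, who also give conditions for uniqueness and
stability. Time-dependent versions are treated in \cite{GSYY,HLW}.

Our purpose is to give a shorter proof of (a)--(c). Of the five auxiliary problems
we keep only the one for the increment of $T$, equation \eqref{diff}, and we test it
twice. The first test shows that $T$ is Lipschitz in the $L^4$ norm of the velocity.
Then (a) follows without extracting or identifying a limit of temperatures. The
second test gives an exact formula for $J(\bv+h)-J(\bv)$, from which (b) and (c) can
be read off. Most of the saving is in this second step. The argument works for every
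$f\in H^{-1}(\Omega)$, and the growth in (c) holds on all of $\Uad$.

Both tests have precedents, and the contribution is that they suffice. The first is
a standard energy estimate. It appears in \cite[(3.20)]{HHM} within the second order
analysis, with the $H^1$ norm in place of the $L^4$ norm. The weaker norm is what
makes it useful for existence. The second follows Ahmad Ali, Deckelnick and Hinze
\cite[Theorem 3.1]{ADH}, who expand the cost exactly by means of the adjoint state
to recognize global minima of semilinear problems. Here the expansion is made at
every control, stationary or not, and incompressibility makes the bound on its
remainder uniform. The quadratic structure behind it is also used, through Lagrange
duality, by Bl\"oss Braga and Fantuzzi \cite{BF} to bound cooling efficiencies.

Part (a) is proved in Section~\ref{sec:exist}, parts (b) and (c) are proved in
Section~\ref{sec:opt}, and Section~\ref{sec:con} concludes.

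Throughout, $(\cdot,\cdot)$ is the $L^2$ inner product or the pairing between
$H^{-1}(\Omega)$ and $H^1_0(\Omega)$, and $\|\cdot\|_{H^{-1}}$ is the norm dual to
$\|\nabla\cdot\|_{L^2}$. We fix constants $c_2,c_4$, depending only on $\Omega$, in
the Poincar\'e--Sobolev inequalities
\begin{equation}\label{sobolev}
\|\phi\|_{L^r}\le c_r\|\nabla\phi\|_{L^2},\qquad r=2,4,
\end{equation}
for scalar or vector valued $\phi\in H^1_0$. Since $d\le3$, the embedding
$H^1_0\subset L^4$ is compact (Rellich--Kondrachov, cf.~\cite[Section 5.7]{Evans}).

\section{Existence of an Optimal Solution}\label{sec:exist}

We begin with the solvability of the state equation. For $\bv\in L^4(\Omega)^d$ and
$\phi,\psi\in H^1_0(\Omega)$, put
\[
b(\bv,\phi,\psi)=\int_\Omega(\bv\cdot\nabla\phi)\,\psi\,dx,\qquad
a_{\bv}(\phi,\psi)=\kappa(\nabla\phi,\nabla\psi)+b(\bv,\phi,\psi).
\]
H\"older's inequality and \eqref{sobolev} give
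\begin{equation}\label{bbound}
|b(\bv,\phi,\psi)|\le c_4\|\bv\|_{L^4}\|\nabla\phi\|_{L^2}\|\nabla\psi\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:LM}
Let $\bv\in\Uad$. Then, for all $\phi,\psi\in H^1_0(\Omega)$,
\begin{equation}\label{skew}
b(\bv,\phi,\psi)=-b(\bv,\psi,\phi),\qquad\text{and so}\qquad b(\bv,\phi,\phi)=0.
\end{equation}
For each $g\in H^{-1}(\Omega)$ there is exactly one $\phi\in H^1_0(\Omega)$ with
$a_{\bv}(\phi,\psi)=(g,\psi)$ for all $\psi\in H^1_0(\Omega)$, and it satisfies
$\|\nabla\phi\|_{L^2}\le\kappa^{-1}\|g\|_{H^{-1}}$.
\end{lemma}

\begin{proof}
For $\phi,\psi\in C_c^\infty(\Omega)$ we have
$\int_\Omega\bv\cdot\nabla(\phi\psi)\,dx=0$, because $\nabla\cdot\bv=0$. This is
\eqref{skew}, and it extends to $H^1_0(\Omega)$ by density and \eqref{bbound}. Thus
$a_{\bv}$ is a bounded bilinear form with
$a_{\bv}(\phi,\phi)=\kappa\|\nabla\phi\|_{L^2}^2$. The last assertion is the
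Lax--Milgram theorem for this form (cf.~\cite[Section 6.2]{Evans}).
\end{proof}

\begin{definition}
For $f\in H^{-1}(\Omega)$ and $\bv\in\Uad$, the weak solution $T(\bv)$ of
\eqref{state} is the unique $T\in H^1_0(\Omega)$ such that $a_{\bv}(T,\psi)=(f,\psi)$
for all $\psi\in H^1_0(\Omega)$.
\end{definition}

By \eqref{skew}, this agrees with \cite[Definition 2.3]{HHM}. Now take any
$\bv,h\in\Uad$ and write
\[
T=T(\bv),\qquad \theta=T(\bv+h)-T(\bv).
\]
Since $a_{\bv+h}(T+\theta,\psi)=(f,\psi)=a_{\bv}(T,\psi)$, we have
\begin{equation}\label{diff}
a_{\bv}(\theta,\psi)=-b(h,T,\psi)-b(h,\theta,\psi),
\qquad\forall\,\psi\in H^1_0(\Omega).
\end{equation}
This is the equation that will be tested twice.

\begin{thm}\label{thm:exist}
For every $f\in H^{-1}(\Omega)$ and all $\kappa,\gamma>0$, the functional $J$
attains its minimum on $\Uad$.
\end{thm}

\begin{proof}
Take $\psi=\theta$ in \eqref{diff}. By \eqref{skew} this gives
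$\kappa\|\nabla\theta\|_{L^2}^2=-b(h,T,\theta)$. Using \eqref{bbound} and
$\|\nabla T\|_{L^2}\le\kappa^{-1}\|f\|_{H^{-1}}$, we obtain
\begin{equation}\label{lip}
\|\nabla(T(\bv+h)-T(\bv))\|_{L^2}\le\frac{c_4}{\kappa^2}\|f\|_{H^{-1}}\|h\|_{L^4},
\qquad\forall\,\bv,h\in\Uad.
\end{equation}
A minimizing sequence is bounded in $\Uad$, because $\gamma>0$. Hence it has a
subsequence that converges to some $\bv^*\in\Uad$, weakly in $\Uad$ and strongly in
$L^4$. Along it, the first term of $J$ converges to its value at $\bv^*$ by
\eqref{lip}. The second term is weakly lower semicontinuous. Therefore
$J(\bv^*)\le\inf J$.
\end{proof}

\section{Optimality Conditions}\label{sec:opt}

Let $f\in H^{-1}(\Omega)$ throughout this section. Write
$D\phi=\phi-\langle\phi\rangle$, so that $D$ is the orthogonal projection of
$L^2(\Omega)$ onto the functions of mean zero. The adjoint state
$q=q(\bv)\in H^1_0(\Omega)$ of a control $\bv\in\Uad$ is defined by
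\begin{equation}\label{adjoint}
a_{\bv}(\psi,q)=(DT,\psi),\qquad\forall\,\psi\in H^1_0(\Omega).
\end{equation}
By \eqref{skew} we have $a_{\bv}(\psi,q)=a_{-\bv}(q,\psi)$. Thus \eqref{adjoint} is
the weak form of $-\kappa\Delta q-\bv\cdot\nabla q=DT$. Lemma~\ref{lem:LM}, applied
to $-\bv$, provides a unique solution, with
\begin{equation}\label{qbound}
\|\nabla q\|_{L^2}\le\frac{c_2}{\kappa}\|DT\|_{L^2}
\le\frac{c_2^2}{\kappa^2}\|f\|_{H^{-1}}.
\end{equation}
Define a bounded linear functional on $\Uad$ and a constant by
\begin{equation}\label{ell}
\ell_{\bv}(h)=\gamma(\bv,h)_{\Uad}-b(h,T,q),\qquad
\gamma_0=\frac{2c_2^2c_4^4}{\kappa^4}\|f\|_{H^{-1}}^2.
\end{equation}
All the optimality conditions come from the next lemma.

\begin{lemma}\label{lem:key}
For every $\gamma>0$ and all $\bv,h\in\Uad$,
\begin{equation}\label{key}
\frac{\gamma-\gamma_0}{2}\|h\|_{\Uad}^2
\le J(\bv+h)-J(\bv)-\ell_{\bv}(h)
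\le\frac{\gamma+2\gamma_0}{2}\|h\|_{\Uad}^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\psi=\theta$ in \eqref{adjoint} and $\psi=q$ in \eqref{diff}. This gives
\[
(DT,D\theta)=(DT,\theta)=a_{\bv}(\theta,q)=-b(h,T,q)-b(h,\theta,q).
\]
Expanding the two squares in
$J(\bv+h)=\frac12\|DT+D\theta\|_{L^2}^2+\frac\gamma2\|\bv+h\|_{\Uad}^2$, we get the
identity
\begin{equation}\label{identity}
J(\bv+h)-J(\bv)-\ell_{\bv}(h)
=\frac\gamma2\|h\|_{\Uad}^2+\frac12\|D\theta\|_{L^2}^2-b(h,\theta,q).
\end{equation}
Here $\|D\theta\|_{L^2}^2\le c_2^2\|\nabla\theta\|_{L^2}^2$ and
$|b(h,\theta,q)|\le c_4\|h\|_{L^4}\|\nabla\theta\|_{L^2}\|\nabla q\|_{L^2}$. By
\eqref{lip} and \eqref{qbound}, each of these two quantities is at most
\[
\frac{c_2^2c_4^2}{\kappa^4}\|f\|_{H^{-1}}^2\|h\|_{L^4}^2
\le\frac{\gamma_0}{2}\|h\|_{\Uad}^2,
\]
and \eqref{key} follows.
\end{proof}

\subsection{First Order Optimality Conditions}

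As for any Stokes problem, the pressure is supplied by de Rham's lemma
\cite[Chapter I, Lemma 2.1]{GR}. On a bounded connected Lipschitz domain, it states
that an element of $H^{-1}(\Omega)^d$ vanishes on $\Uad$ if and only if it is the
gradient of a function in $L^2(\Omega)$. That function is unique up to a constant.

\begin{thm}\label{thm:first}
For every $\gamma>0$, the functional $J$ is Fr\'echet differentiable on $\Uad$, with
$J'(\bv)=\ell_{\bv}$. Moreover, $J'(\bv)=0$ if and only if there is
$p\in L^2(\Omega)$ of mean zero such that $\bv$, $T=T(\bv)$ and $q=q(\bv)$ satisfy,
in the weak sense,
\begin{equation}\label{system}
\begin{cases}
-\kappa\Delta T+\bv\cdot\nabla T=f, & T|_\Gamma=0,\\
-\kappa\Delta q-\bv\cdot\nabla q=T-\langle T\rangle, & q|_\Gamma=0,\\
-\gamma\Delta\bv+\nabla p=q\nabla T,\quad\nabla\cdot\bv=0, & \bv|_\Gamma=0.
\end{cases}
\end{equation}
In particular, \eqref{system} holds at every local or global minimizer of $J$.
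\end{thm}

\begin{proof}
By \eqref{key}, $J(\bv+h)-J(\bv)-\ell_{\bv}(h)=O(\|h\|_{\Uad}^2)$. Hence
$J'(\bv)=\ell_{\bv}$, and this vanishes at a local minimizer because $\Uad$ is a
linear space. The first two lines of \eqref{system} are the definitions of $T$ and
$q$. By \eqref{bbound}, the distribution $-\gamma\Delta\bv-q\nabla T$ lies in
$H^{-1}(\Omega)^d$, and its restriction to $\Uad$ is $\ell_{\bv}$. By de Rham's
lemma, $\ell_{\bv}=0$ is therefore equivalent to the third line.
\end{proof}

\begin{remark}\label{rem:norm}
The penalty in \cite{HHM} is introduced as the $H^1$ norm, and is taken to be
$\|\nabla\bv\|_{L^2}$ in the optimality system and the computations. If the full
$H^1$ inner product is put on $\Uad$, then $\|h\|_{L^4}\le c_4\|h\|_{\Uad}$ still
holds. All our statements and proofs then remain valid, with $-\gamma\Delta\bv$
replaced by $-\gamma\Delta\bv+\gamma\bv$.
\end{remark}

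\subsection{Second Order Optimality Conditions}

We now assume that the control weight is large. Quadratic growth comes first, since
its proof does not involve $J''$.

\begin{thm}\label{thm:growth}
Let $\gamma>\gamma_0$. Then exactly one $\bv^*\in\Uad$ satisfies the optimality
system \eqref{system}, and
\begin{equation}\label{growth}
J(\bv^*)+\frac{\gamma-\gamma_0}{2}\|\bv-\bv^*\|_{\Uad}^2\le J(\bv),
\qquad\forall\,\bv\in\Uad.
\end{equation}
\end{thm}

\begin{proof}
A solution $\bv^*$ exists by Theorems~\ref{thm:exist} and \ref{thm:first}. Any
solution has $\ell_{\bv^*}=0$, so \eqref{growth} is the left inequality in
\eqref{key}, taken at $\bv^*$ with $h=\bv-\bv^*$. Thus any solution is a strict
global minimizer of $J$, and there can be only one.
\end{proof}

\begin{thm}\label{thm:second}
The functional $J$ is of class $C^\infty$ on $\Uad$, and
\begin{equation}\label{hessian}
J''(\bv)\cdot(h,h)\ge(\gamma-\gamma_0)\|h\|_{\Uad}^2,\qquad\forall\,\bv,h\in\Uad.
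\end{equation}
In particular, $J''(\bv)$ is coercive when $\gamma>\gamma_0$.
\end{thm}

\begin{proof}
The operator
$L_{\bv}=-\kappa\Delta+\bv\cdot\nabla\colon H^1_0(\Omega)\to H^{-1}(\Omega)$ is a
continuous affine function of $\bv$ by \eqref{bbound}, and it is invertible by
Lemma~\ref{lem:LM}. Inversion of bounded operators is smooth, being given locally by
the Neumann series. Hence $T(\bv)=L_{\bv}^{-1}f$ and $J(\bv)$ are smooth. Now replace
$h$ by $th$ in \eqref{key}, divide by $t^2/2$, and let $t\to0$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:growth} and \ref{thm:second} contain Corollary 3.5 and Theorem 3.3
of \cite{HHM}, with $\delta_0=(\gamma-\gamma_0)/2$, $\delta=\gamma-\gamma_0$ and an
arbitrary radius $\epsilon$ in the notation used there. For $f\in L^2(\Omega)$ we
have $\gamma_0\le2c_2^4c_4^4\kappa^{-4}\|f\|_{L^2}^2$, which is a threshold of the
same form as \cite[(3.17)]{HHM}. The square on $\|h\|_{\Uad}$ is absent from
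\cite[(3.10)]{HHM}. This is a misprint, as homogeneity and \cite[(3.16)]{HHM} show.

The derivation of \cite[(3.16)]{HHM} does not use stationarity (compare
\cite[Proposition 3.7]{WZ} for the discrete problem). So the global statement
\eqref{growth}, although not made in \cite{HHM}, could also be reached by computing
and integrating the Hessian. Lemma~\ref{lem:key} makes that computation unnecessary.
\end{remark}

\section{Conclusion}\label{sec:con}

The existence and optimality theory of problem $(P)$ reduces to two choices of test
function in \eqref{diff}. The choice $\psi=\theta$ gives an optimal control for every
$\gamma>0$. The choice $\psi=q$ gives the optimality system for every $\gamma>0$, and
coercivity, uniqueness and global quadratic growth for $\gamma>\gamma_0$. The
constants do not depend on the control, because an incompressible flow contributes
nothing to the energy $a_{\bv}(\phi,\phi)$. We make no claim about uniqueness or
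second order sufficiency when $\gamma\le\gamma_0$, or about the numerical schemes of
\cite{HHM}.

\begin{thebibliography}{10}

\bibitem{ADH}
A.~Ahmad Ali, K.~Deckelnick, M.~Hinze, Global minima for semilinear optimal control
problems, arXiv:1503.07086 (2015).

\bibitem{AS}
G.~V.~Alekseev, M.~A.~Shepelov, On the stability of solutions to coefficient inverse
extreme problems for the stationary convection-diffusion equation, Sib. Zh. Ind.
Mat. 15 (4) (2012) 3--16.

\bibitem{BF}
P.~Bl\"oss Braga, G.~Fantuzzi, Optimizing bounds for energy-constrained optimal
cooling problems in two dimensions, arXiv:2608.14334 (2026).

\bibitem{Evans}
L.~C.~Evans, Partial Differential Equations, 2nd ed., American Mathematical Society,
2010.

\bibitem{GR}
V.~Girault, P.-A.~Raviart, Finite Element Methods for Navier--Stokes Equations,
Springer, 1986.

\bibitem{GSYY}
R.~Glowinski, Y.~Song, X.~Yuan, H.~Yue, Bilinear optimal control of an
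advection-reaction-diffusion system, arXiv:2101.02629 (2021).

\bibitem{HHM}
C.~He, W.~Hu, L.~Mu, Optimal control of convection-cooling and numerical
implementation, arXiv:2009.01936 (2020).

\bibitem{HLW}
W.~Hu, J.~Liu, Z.~Wang, Bilinear control of convection-cooling: from open-loop to
closed-loop, arXiv:2107.06374 (2021).

\bibitem{IK}
K.~Ito, K.~Kunisch, Estimation of the convection coefficient in elliptic equations,
Inverse Problems 13 (4) (1997) 995--1013.

\bibitem{WZ}
T.~Wang, Z.~Zhou, A divergence-free finite element discretization of a
convection-cooling optimal control problem, arXiv:2611.22616 (2026).

\end{thebibliography}

\end{document}
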